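# The Number of Genes Needed to Infer a Phylogeny with Long Branches

Claude

*Autonomous unpublished manuscript*

## Abstract

Adkins showed that polynomially many genes suffice to infer a phylogeny on $n$ taxa from gene orders, for any constant bounds on the edge lengths. We ask for the degree of the polynomial.

Suppose that edge lengths, in rearrangements per gene, lie between constants $f>0$ and $g$. Let
$$\lambda=\frac{2g}{\ln 2},\qquad \kappa=2\lambda-1-\frac1{2\lambda-1}.$$
For $g\ge\ln2$, we give a polynomial time algorithm that succeeds with $n^{\kappa+\epsilon}$ genes. It works under random inversions and under random double-cut-and-join (DCJ) events.

For $g\ge20$, we prove that under DCJ no method succeeds on all trees with $n^{\kappa-\epsilon}$ genes. In that setting $\kappa$ is the exact exponent. We do not prove a lower bound for inversions alone.

# Chapter 1. Introduction

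The order of genes along a chromosome changes over time through rearrangements, and so it carries a record of the phylogeny. Given the gene orders of $n$ species with the same $N$ genes, we want to recover the tree. The question is how large $N$ must be.

Adkins [Adk10] studied this question under random inversions. When every edge has length below $g=0.003$, he showed that $N=O(\log n)$ is enough. His algorithm learns the gene adjacencies of ancestors and passes them to the four-point method. For longer edges he dropped the learning step and obtained $N=\mathrm{poly}(n)$ from distances between leaves [Adk10, Appendix B.1].

An adjacency survives an edge of length $g$ with probability $e^{-2g}=2^{-\lambda}$. Two leaves on opposite sides of a balanced tree therefore inherit about $Nn^{-2\lambda}$ common adjacencies. Typically they inherit none until $N$ is about $n^{2\lambda}$.

Two rough calculations suggest what might be saved. Summed over all such pairs of leaves, the inherited count is about $Nn^{2-2\lambda}$, which reaches one at exponent $2\lambda-2$. However, even unrelated genomes share a constant number of adjacencies on average. The sum thus has chance fluctuations of order $n$, and the signal overtakes them only at exponent $2\lambda-1$. The exponent we find lies strictly between these two.

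In Chapter 2, we show that ancestral learning remains useful with long edges, even though almost none of the ancestor is learned. For $g\ge\ln2$, this lowers the exponent from $2\lambda$ to $\kappa$ in Adkins's model. At $g=\ln 2$ it falls from $4$ to $8/3$.

In Chapter 3, we prove that $\kappa$ is optimal for DCJ when $g\ge20$. The bound applies to every method, with full access to the genomes, and it does not treat adjacencies as independent.

# Chapter 2. Gene Order Phylogeny with Long Branches

## 2.1 Our Approach

An adjacency seen in one leaf is weak evidence about a remote ancestor. An adjacency seen in two well-separated leaves is rarer and more reliable. For each subtree we list adjacencies of the second kind, choosing the separation so that the list has about $N$ entries at most.

Up to logarithmic factors, the list contains at least a fraction $n^{-\kappa/2}$ of the ancestor's adjacencies. Two lists share very few entries by chance. The lists of nearby subtrees share about $Nn^{-\kappa}$ or more by descent.

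## 2.2 Definitions and Notation

Each gene has two *extremities*, so there are $\nu=2N$ in all. A *genome* is a perfect matching of the extremities, and its pairs are *adjacencies*. Genes and adjacencies together form circular chromosomes.

An *event* cuts two uniformly chosen adjacencies and rejoins the four ends in one of the two other ways.

- In the *inversion model*, there is a single chromosome, and the event uses the way that preserves this.
- In the *DCJ model* [YAF05], every matching is allowed, and the way is chosen by a fair coin.

The model tree is an unrooted binary tree with edge lengths in $[f,g]$. An edge of length $t$ carries a Poisson number of events with mean $tN$. One vertex receives a uniformly random genome. Both chains are symmetric, so the choice of that vertex does not matter. The genome at $v$ is $G_v$.

We write
$$\theta=e^{-2g}=2^{-\lambda},\qquad J=\frac2{2\lambda-1},\qquad \kappa=(\lambda-1)(2+J)=2\lambda-1-\frac J2 .$$
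The constants $f,g,\epsilon$ are fixed, and limits are taken as $N\to\infty$.

## 2.3 Main Theorems

We state both theorems here. They are proved in Sections 2.7 and 3.5.

**Theorem 1.** *Let $0<f\le g$, $g\ge\ln2$ and $\epsilon>0$. In either model, a randomized polynomial time algorithm recovers the topology of any model tree with at most $N^{1/(\kappa+\epsilon)}$ leaves, with probability $1-o(1)$. The same holds if an edge of length $t$ carries exactly $\lfloor tN\rfloor$ events.*

**Theorem 2.** *Let $g\ge20$ and $0<\epsilon<1/2$, and use the DCJ model. For $n\ge N^{1/(\kappa-\epsilon)}$, there are two topologies on $n$ leaves, with all edge lengths $g$, whose leaf genomes have laws at total variation distance $o(1)$.*

The proof of Theorem 1 uses only reversibility and the two facts in the next section, which both models satisfy. By Theorem 2, these properties cannot yield a smaller exponent when $g\ge20$.

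## 2.4 Slots

In this chapter, *with high probability* means with failure probability $N^{-c}$, for a constant $c$ as large as we wish. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log N$. We define $n$ by $N=n^{\kappa+\epsilon}$, so that $n$ is an upper bound on the number of leaves.

Number the adjacencies by *slots* $1,\dots,N$. At an event, the two new adjacencies take the slots of the two old ones in random order. Each event then hits an independent uniform pair of slots. An edge is *open* for a slot if none of its events hits that slot.

We condition on the number $K_e$ of events on each edge. A slot is then open on $e$ with probability $\theta_e=(1-2/N)^{K_e}$, independently over edges. After slightly increasing $g$ and halving $\epsilon$, we may assume that $\theta\le\theta_e\le e^{-f}$ for all $e$. For a path, we take the product of the $\theta_e$.

**Fact 1.** Attach to each slot an indicator that is increasing in the set of edges open for that slot. It may also use independent coins. Then sums of these indicators obey Chernoff's bounds.

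Indeed, for one event the indicators of the missed slots are negatively associated. This property is preserved by independent unions and by increasing functions of disjoint sets of variables [JDP83]. It implies Chernoff's bounds [DR98]. The same observation is used in [Adk10].

**Fact 2.** Given the past, an event creates a specified adjacency with probability $O(N^{-2})$. Hence, with high probability, $K$ events create members of a set $S$ that was fixed beforehand only $O(K|S|/N^2+\log N)$ times.

This holds because the event must cut at both extremities of the specified adjacency.

**Lemma 1.** *In a rooted binary tree, let the edges be open independently with probabilities at least $\theta$, where $\theta\le1/4$. Let $V$ be a set of vertices at depth $d$, each marked independently with probability $\rho$. Then the root has an open path to a marked vertex with probability at least $|V|\theta^d\rho/2$.*

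*Proof.* We may lower every edge probability to $\theta$. Let $Z$ count the marked vertices reached, so $\mathbf EZ=|V|\theta^d\rho$. Given that one vertex is counted, the expected number of others is at most $\sum_{i\ge1}2^{i-1}\theta^i\le1/2$. Hence $\Pr[Z>0]\ge(\mathbf EZ)^2/\mathbf EZ^2\ge\frac23\mathbf EZ$. □

## 2.5 Learning Ancestral Adjacencies

A *clade* is one side of an edge, rooted at the endpoint on that side. Let $B$ be a clade with root $b$ and $m$ leaves. We construct a list $L_B$ from its topology and its leaf genomes.

**Choosing the vertices.** The sum of $2^{-\mathrm{depth}}$ over the leaves is one, and the leaves deeper than $\log_2(2m)$ contribute less than half. So, with $\delta=1/(4\log_2N)$, there is a depth $D\le\log_2(2m)$ whose set $W$ of leaves has size at least $\delta2^D$. The *level* of a vertex is $D$ minus its depth. Put
$$j=\lceil D/(2\lambda-1)\rceil,\qquad s=\lceil\log_2(4/\delta)\rceil .$$

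Suppose first that $D\ge j+s$. Call a vertex of level $j$ *rich* if it has at least $\delta2^{j-1}$ descendants in $W$. There are at least $\delta2^{D-j-1}$ rich vertices. They have at most $\delta2^{D-j-2}$ ancestors at level $j+s$.

Therefore at least $\delta2^{D-j-2}$ vertices in levels $j+1,\dots,j+s$ have a rich vertex in the subtree of each child. Let $V$ consist of these vertices on the level where they are most numerous. Then $|V|=\tilde\Omega(2^{D-j})$.

For $v\in V$, let $S_v$ be the set of adjacencies that occur in some leaf of $W$ under each child of $v$. A member of $S_v$ is *clean* if it occupies a slot that is open from $v$ to a leaf of $W$ under each child. Let $\rho_v$ be the probability that a slot is open in this way. By Lemma 1,
$$\rho_v\ge\rho:=(\delta2^{j-2}\theta^{j+s})^2=\tilde\Omega\big((2\theta)^{2j}\big).$$

If instead $D<j+s$, then $D=O(\log\log N)$. In this case let $V$ be one leaf $v\in W$. Put $S_v=G_v$ and $\rho=\rho_v=1$, and call every member clean.

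In both cases, if $d$ is the depth of $V$,
$$|V|\rho\le1,\qquad |V|\theta^d\rho=\tilde\Omega(m^{-\kappa/2}).\tag{2.1}$$
In the first case these follow from $2^{D-j}(2\theta)^{2j}\le1$ and $(2\theta)^{D+j}=\Omega(2^{-D\kappa/2})$.

**The list.** Draw independent uniform coins $\xi_{v,e}\in[0,1]$, separately for each clade, and set
$$L_B=\bigcup_{v\in V}\{e\in S_v:\ \xi_{v,e}\le\rho N/|S_v|\}.$$

For the analysis, let $\eta=1/\log N$. Define $L_B^\pm$ in the same way, using only clean members and the thresholds $(1\pm\eta)\rho/\rho_v$. Let $U_B$ be the set of adjacencies that are unclean members of some $S_v$.

A slot is *kept* if it is open from $b$ to some $v\in V$ at which its adjacency is clean and passes the threshold. Let $r_B^\pm$ be the probability of this, and let $r_B$ be the probability for the thresholds $\rho/\rho_v$.

**Lemma 2.** *We have $r_B=\tilde\Omega(m^{-\kappa/2})$ and $(1-\eta)r_B\le r_B^-\le r_B^+\le(1+\eta)r_B$. With high probability,*
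$$L_B^-\subseteq L_B\subseteq L_B^+\cup U_B,\qquad |L_B^+|\le3N,\qquad |U_B|=\tilde O(m^{\kappa/2}).$$

*Proof.* The first claim follows from Lemma 1 and (2.1). Retaining each mark with probability $c$ preserves at least a fraction $c$ of the probability of reaching a mark. This gives the bounds on $r_B^\pm$.

The remaining claims are immediate when $V$ is a leaf. Otherwise, an unclean member of $S_v$ lies in two leaves $u,u'\in W$ under $v$, and it is created on the path from $u$ to $u'$. Apply Fact 2 with $S=G_u$. Each pair of leaves contributes $O(\log N)$ such adjacencies, so each $v$ has $\tilde O(4^j)$ of them.

Both $2^{D+j}$ and $4^j/\rho$ are $\tilde O(m^{2\lambda/(2\lambda-1)})$. Since $\lambda\ge2$, this is $\tilde O(m^{\kappa/2})$. It follows that $|U_B|=\tilde O(m^{\kappa/2})$, that $N\rho=\tilde\Omega(\sqrt N)$, and that each $S_v$ has only $\tilde O(\rho\sqrt N)$ unclean members.

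By Fact 1, $|S_v|=(1\pm\eta/2)N\rho_v$, which gives the inclusions. Also by Fact 1, each $v$ contributes at most $3\rho N$ members to $L_B^+$. □

A member of $L_B^+$ that does not occupy a kept slot is said to be *born* into the list. It is created on the edge above some vertex $z$ of $B$, and its slot is open from $z$ to the vertex of $V$ where it is listed.

**Lemma 3.** *Let $S$ be a set of $O(N)$ adjacencies determined by $G_b$, the evolution outside $B$, and the coins of other clades. With high probability, only $\tilde O(1)$ members of $S$ are born into $L_B^+$.*

*Proof.* By Fact 2, each edge creates $O(\log N)$ members of $S$. Fix a depth and expose the evolution down to it. A slot at a vertex $z$ of this depth goes on to enter the list with probability at most $2\rho$ times the number of vertices of $V$ in the subtree of $z$.

The expected number of births from this depth is therefore $O(|V|\rho\log N)=O(\log N)$. The subtrees are independent, so Fact 1 gives the same bound with high probability. There are $O(\log N)$ relevant depths. □

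## 2.6 Four-Point Method

For disjoint clades $A,B$ with roots $a,b$, let $X_{AB}=|L_A\cap L_B|$. Let $\theta_{AB}$ be the product of the $\theta_e$ along the path from $a$ to $b$.

**Lemma 4.** *With high probability, for all $m\le n$ and all disjoint clades $A,B$ with at most $m$ leaves each,*
$$\frac{X_{AB}}{Nr_Ar_B}=(1\pm o(1))\,\theta_{AB}\pm o\big((m/n)^\kappa\big).$$

*Proof.* By Lemma 2,
$$Nr_Ar_B(m/n)^\kappa=n^\epsilon\,\tilde\Omega\big(1+(r_A+r_B)m^{\kappa/2}\big).$$
So we may ignore additive errors of size $\tilde O(1+(r_A+r_B)m^{\kappa/2})$ in $X_{AB}$.

For either sign, count the slots that are kept in both clades and open from $a$ to $b$. By Fact 1, there are $(1\pm\eta)Nr_A^\pm r_B^\pm\theta_{AB}\pm\tilde O(1)$ of them. The minus sign gives the required lower bound. For the upper bound, four further cases can contribute.

*Case 1.* The adjacency lies in $L_A^+\cap L_B^+$ and is born into one of them. Lemma 3, with $S$ equal to the other list, bounds the number of these by $\tilde O(1)$.

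*Case 2.* It occupies a kept slot on each side, but its slot is not open from $a$ to $b$. Then it is a member of $G_a$ that is created on this path and survives to $b$. With high probability no slot is open along more than $O(\log N)$ consecutive edges. Fact 2, applied to the last $O(\log N)$ edges, gives $\tilde O(1)$.

*Case 3.* It lies in $U_A\cap L_B^+$, or in $U_B\cap L_A^+$. In the first set, $\tilde O(1)$ members are born into $L_B^+$. By Fact 1, $O(r_B|U_A|+\log N)$ occupy kept slots. The second set is symmetric.

*Case 4.* It lies in $U_A\cap U_B$. Then it is a member of $U_A$ created by one of the $O(mN)$ events inside $B$. Since $m|U_A|/N=\tilde O(n^{1-\kappa/2})$ and $\kappa>2$, Fact 2 gives $O(\log N)$. □

Let $A_1,A_2$ be the two child clades of $A$. If $A$ is a leaf, put $A_1=A_2=A$, so that $r_A=1$ and $X_{AA}=N$. Do the same for $B$. The four-point formula, in multiplicative form, is
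$$\widehat\theta_{AB}=\sqrt{\frac{X_{A_1B_1}X_{A_2B_2}}{X_{A_1A_2}X_{B_1B_2}}}.$$
The unknown factors $r$ cancel, and so do the edges to the children. Lemma 4 gives
$$\widehat\theta_{AB}=(1\pm o(1))\,\theta_{AB}\pm o\big((m/n)^\kappa\big).\tag{2.2}$$

## 2.7 The Algorithm

The algorithm maintains a partition of the leaves into rooted trees, called *parts*. It begins with single leaves.

At stage $m=2,3,\dots$, let $\tau=\theta^4(m/n)^\lambda/4$. The algorithm repeatedly joins two parts $A,B$ under a new root when they have $m$ leaves in total and pass both of the following tests.

1. $\widehat\theta_{AB}\ge\theta^2/2$.
2. Over all other parts $C$ with $\widehat\theta_{AC}\ge\tau$, the ratios $\widehat\theta_{AC}/\widehat\theta_{BC}$ differ by a factor less than $e^f$.

When three parts remain, it joins them at a vertex and stops.

*Proof of Theorem 1.* The running time is clearly polynomial. Assume (2.2) for all true clades. We show inductively that during stage $m$ every part is a true clade with at most $m$ leaves. We also show that, when the parts are contracted to leaves, every cherry contains at least $m$ taxa. It suffices to prove that the tests accept exactly the cherries.

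The contracted tree has at most $n/m$ cherries. Suppose that, in some direction from an internal vertex, there is no leaf within $t$ edges. Then that direction contains at least $2^{t-1}$ cherries. So every direction has a leaf within $\log_2(n/m)+2$ edges.

Every cherry passes the first test, and any pair that passes has $\theta_{AB}\ge\theta^2/3$. For such a pair, consider a part $C$ used in the second test. Both $\theta_{AC}$ and $\theta_{BC}\ge\theta_{AB}\theta_{AC}$ are $\Omega((m/n)^\lambda)$. Since $\kappa\ge\lambda$, both are estimated with relative error $o(1)$.

If $A,B$ form a cherry, the true ratios are all equal, and the pair is accepted. Otherwise, the path between them has two distinct internal vertices. The side branch at each of these contains a part $C$ with
$$\theta_{AC}\ge\theta_{AB}\,\theta^2(m/n)^\lambda\ge4\tau/3 .$$
Both parts enter the second test. Their true ratios differ by a factor of at least $e^{2f}$, so the pair is rejected. ∎

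# Chapter 3. The Lower Bound

In this chapter, we use the DCJ model with $g\ge20$. The letters $A$ and $B$ now denote partial matchings.

## 3.1 Our Approach

Theorem 2 will follow from an independence statement.

**Proposition 1.** *Let $\epsilon>0$, $m=2^h$ and $m^{2\lambda-2}\le N\le m^{\kappa-\epsilon}$. Take two complete binary trees of height $h+1$ with all edge lengths $g$. Join their roots by a path of any length. Then the two families of leaf genomes are within total variation distance $o(1)$ of being independent.*

We first show that the leaves of each tree depend on its root only through a small partial matching. Some pairs belong to the partial matchings of both trees, and these are what could betray the dependence. We show that each such pair is hidden among many decoys. A second moment calculation then shows that the decoys are numerous enough.

We number the *heights* so that the parents of the leaves have height $0$ and the root has height $h$. Since $\lambda>57$, the hypotheses give
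$$m\le N^{0.009},\qquad N^{-0.51}\le\theta^h\le N^{-1/2},\qquad \theta^{h-i}\le N^{-0.48}\ \text{ for } i\le Jh.\tag{3.1}$$

The DCJ chain can be generated by applying each transposition of two extremities at rate $\beta=1/(\nu-2)$. This chain commutes with relabeling the extremities. The connecting path therefore has the same effect as applying an independent random permutation to all the leaves on one side. Doing so cannot increase the distance from independence. We may thus assume that the two trees share their root.

## 3.2 Running Evolution Backward

A uniform genome contains a given partial matching of size $k$ with probability
$$z_k=\frac1{(\nu-1)(\nu-3)\cdots(\nu-2k+1)}.$$
Put $H_A(M)=\mathbf 1[A\subseteq M]/z_{|A|}$.

The *dual chain* acts on partial matchings. In a state of size $k$, each pair is *deleted* at rate $2\beta(\nu-2k+1)$. In addition, each two extremities that belong to different pairs are *swapped* at rate $\beta$.

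**Lemma 5.** *If $G_t$ is the DCJ chain and $A_t$ is the dual chain, then*
$$\mathbf E[H_A(G_t)\mid G_0=M]=\mathbf E[H_{A_t}(M)\mid A_0=A].$$

*Proof.* The DCJ generator sends $H_A$ to $\beta\sum_\sigma(H_{\sigma A}-H_A)$, where the sum is over transpositions. Those that move two covered extremities give the swaps, or leave $A$ unchanged. Those that move two uncovered extremities leave $A$ unchanged.

Now fix $e=\{u,u'\}\in A$, and let $\sigma=(u\,v)$ range over the $\nu-2k$ uncovered extremities $v$. We have
$$\sum_v\mathbf 1[\sigma A\subseteq M]=\mathbf 1[A-e\subseteq M]-\mathbf 1[A\subseteq M].$$
These transpositions therefore contribute $\beta(\nu-2k+1)(H_{A-e}-H_A)$. The extremity $u'$ contributes the same amount. So the two generators agree on $H$. □

A move of the dual chain *touches* the pairs that it deletes or alters. We need the following rates.

- A given pair is deleted at rate at least $2(1-k/N)$.
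- A given pair is touched at rate exactly $2+2\beta$.
- At least one of two given pairs is touched at rate exactly $4$.

A *$k$-sample* of a genome is a uniformly random set of $k$ of its adjacencies. The probability that a $k$-sample of $M$ equals $A$ is $H_A(M)$ divided by the number of partial matchings of size $k$.

The dual chain is useful only when $k/N$ is bounded away from one, whereas we observe whole genomes. The next lemma closes this gap. It is proved in Appendix A.

**Lemma 6.** *Let $k_0=\lfloor N/100\rfloor$, and let $v$ have height $0$. The two leaf genomes under $v$ can be simulated from a $k_0$-sample of $G_v$. The total variation error is $O(1/N)$ for every value of $G_v$.*

The total error is $O(m/N)=o(1)$. So we may replace the data by independent $k_0$-samples of the genomes at height $0$.

Define
$$\Phi(A,B)=\frac{z_{|A\cup B|}}{z_{|A|}z_{|B|}}$$
if $A\cup B$ is a matching, and $\Phi(A,B)=0$ otherwise. Then $H_AH_B=\Phi(A,B)H_{A\cup B}$.

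A *history* assigns a partial matching to every point of one tree, from height $0$ upward. We define its law $Q$ recursively.

- At a vertex $v$ of height $0$, the set $A_v$ is a uniform partial matching of size $k_0$.
- At a higher vertex $v$, take independent histories for the two children. Extend each by the dual chain for time $g$, ending in $A'$ and $A''$. Weight their joint law by $\Phi(A',A'')$, and put $A_v=A'\cup A''$.

The law $Q$ is invariant under relabeling. Hence $\mathbf E_QH_{A_v}(M)=1$ for every $M$, and each weighting yields a probability measure.

Let $A$ denote the set at the root. By Lemma 5 and induction, the data given the root genome $M$ are distributed as the height $0$ sets under the law $H_A(M)\,Q$. Averaging over $M$, the data of both trees are distributed as the height $0$ sets under
$$P=\Phi(A,B)\,(Q\times Q),$$
where $A$ and $B$ are the two root sets.

The construction has three further properties.

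**(a)** Given the history below $v$, the path on the edge above $v$ follows the dual chain. This holds because the weights further up average to one.

**(b)** Fix a point of the tree. The density of a history does not change if we relabel only the part below that point, by a permutation that fixes every extremity covered there.

**(c)** Weighting two histories by $\Phi$ is the same as drawing a uniform $M$ and weighting them separately by $H(M)$. Their isomorphism types therefore remain independent, with unchanged laws. Given these types, a specified top pair of one history equals a specified top pair of the other with probability $1/N$.

## 3.3 Decoys

A pair of $A_v$ is *inherited* if it comes from exactly one child and is untouched on that edge. Otherwise it is *fresh*. All pairs at height $0$ are fresh. Let $F_v$ be the set of fresh pairs at $v$.

Follow a pair of the root set downward for as long as it is inherited. The vertex where this stops is its *origin*. Let $R_v\subseteq F_v$ be the set of root pairs with origin $v$.

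Put $p_0=1/100$ and $p_{i+1}=2(1+1/h)\theta^{1-p_i}p_i$. Then $p_{i+1}\le p_i/2$, and consequently $p_i=\Theta((2\theta)^i)$.

**Lemma 7.** *Except with probability $N^{-\omega(1)}$, every vertex $v$ of height $i$ satisfies $|A_v|\le p_iN$. Moreover,*
$$\mathbf E|F_v|=O\big(N(2\theta)^{2i}\big),\qquad \mathbf E\big[|R_v|\ \big|\ F_v\big]\le\theta^{h-i}|F_v|.$$

*Proof.* Suppose that $|A_v|\le p_iN$. By (a), the size at the top of the next edge is dominated by a binomial variable with parameters $|A_v|$ and $\theta^{1-p_i}$. Since $p_iN\ge N^{0.48}$, Chernoff's bound gives the first claim by induction.

For $i\ge1$, a fresh pair either lies in $A'\cap A''$ or results from a swap on a child edge. By (c), the intersection has expected size $O(p_{i-1}^2N)$. Swaps occur at rate at most $2\beta k^2$, so their expected number has the same order.

Finally, a pair of $R_v$ must be untouched on $h-i$ edges. □

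A *decoy* at $v$ is a fresh pair whose first touch is a deletion on the edge above $v$. Let $C_v$ consist of $R_v$ together with the decoys at $v$. Call $v$ *active* if its height is at most $Jh$ and $|F_v|\ge N^{3/4}$. Let $O_v$ be the set of extremities covered by $A_u$ for some strict ancestor $u$ of $v$.

For an active vertex $v$ of height $i$, put $w_v=10\theta^{h-i}$. For a pair $e$, let $w(e)$ be the sum of $w_v$ over active $v$ with $e\in C_v$. Let $w_i(e)$ be the part of this sum that comes from height $i$. Put
$$x_i=\sum_ew_i(e)w(e),\qquad \Delta=N^{-0.46}.$$
By (3.1), $\sum_vw_v\le\Delta$. Each $C_v$ is a matching, so
$$\sum_{e\ni u}w(e)\le\Delta\quad\text{for every extremity }u.\tag{3.2}$$

**Lemma 8.** *With probability $1-o(1)$, the size bounds of Lemma 7 hold, together with the following.*

1. *For every active $v$ of height $i$, we have $|R_v|\le2\theta^{h-i}|F_v|$.*
2. *For every active $v$, at least $|F_v|/4$ decoys avoid $O_v$.*
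3. *For every $i\le Jh$, we have $x_i\le h^2Nm^{1-2\lambda}2^i$.*

*Proof.* We disregard the exceptional event of Lemma 7, whose probability is too small to affect any estimate below.

(1) Count the pairs of $F_v$ that are untouched all the way to the root. Put $\mu=\theta^{h-i}|F_v|$, so that $\mu\ge N^{0.24}$. By the touching rates, this count has mean at most $\mu$ and variance $O(\mu+\mu^2h/N)$. Chebyshev's inequality bounds the failure probability by $O(N^{-0.24})$. There are fewer than $2m$ vertices.

(2) In the same way, at least $0.9|F_v|$ fresh pairs are touched on the edge above $v$, except with probability $O(N^{-3/4})$. Each move that touches a previously untouched fresh pair is a deletion with conditional probability at least $0.99$. Each move touches at most two pairs. By Chernoff's bound, there are then at least $|F_v|/3$ decoys.

Let $A'$ be the set at the top of this edge. Condition on $A'$, on the history outside the part below it, and on the number of decoys. By (b), the decoys form a uniform partial matching on the extremities not covered by $A'$. There are at least $0.99\nu$ such extremities, while $|O_v|\le\nu/100$. The hypergeometric tail bound shows that at most a tenth of the decoys meet $O_v$, except with probability $N^{-\omega(1)}$.

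(3) We first show that $\mathbf E|C_v\cap C_{v'}|=O(1)$ for $v\ne v'$. If $v'$ is an ancestor of $v$, a common pair must be a decoy at $v$, because pairs of $R_v$ are inherited at $v'$. If the vertices are incomparable, a common pair must be a decoy at one of them, because origins are unique.

So it suffices to count the decoys at $v$ that lie in $A_{v'}$, where $v'$ is not below $v$. Under the conditioning used in (2), the set $A_{v'}$ is fixed. The expected count is at most $N^2/\binom{\lfloor0.99\nu\rfloor}2=O(1)$.

Lemma 7 now gives
$$\mathbf Ex_i=O\big(2^{h-i}N(2\theta)^{2i}\theta^{2(h-i)}+\Delta^2\big)=O\big(Nm^{1-2\lambda}2^i\big),$$
where we used $Nm^{1-2\lambda}\ge1/m\ge\Delta^2$. Markov's inequality and a union bound over $i$ finish the proof. □

An *exchange* at an active vertex $v$ takes a pair $e\in R_v$ and a decoy $e'$ at $v$, and interchanges their futures. The pair $e$ is deleted at the time when $e'$ was, and $e'$ continues to the root. The exchange is allowed if $e'$ shares no extremity with another pair on its way up. In particular, it is allowed if $e'$ avoids $O_v$.

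Exchanges are reversible. They preserve the jump times and all sizes, so they preserve the density under $Q$. They also preserve every $F_v$, $C_v$ and $|R_v|$, and hence they preserve the data.

A *class* is a set of histories connected by exchanges. Given its class, a history is uniform over that finite set. A class is *regular* if one of its members satisfies all the conclusions of Lemma 8. In a regular class, the root set has size at most $p_hN\le N^{0.51}$.

**Lemma 9.** *Condition on a regular class. Let $e_1,\dots,e_k$ be distinct pairs, and let $v_1,\dots,v_k$ be active vertices with $e_\ell\in C_{v_\ell}$. Then*
$$\Pr[e_\ell\in R_{v_\ell}\text{ for all }\ell]\le\prod_\ell w_{v_\ell}.$$

*Proof.* Write $v=v_k$. Compare any member of the class with a member that satisfies Lemma 8. Its set $O_v$ can gain only the extremities of its own root pairs. So at least
$$|F_v|/4-2N^{0.51}\ge|F_v|/5$$
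pairs of $C_v$ still avoid $O_v$. These pairs are decoys, since root pairs lie within $O_v$.

From a history that satisfies all $k$ conditions, exchanging $e_k$ gives at least $|F_v|/5$ histories that satisfy the first $k-1$. Each resulting history arises at most $|R_v|$ times. Given the first $k-1$ conditions, the last therefore has probability at most $5|R_v|/|F_v|\le w_v$. Induction completes the proof. □

## 3.4 The Second Moment

We reveal the class of each of the two histories, which reveals the data. We show that the two classes are nearly independent under $P$.

Let $\mathcal E$ be the event that the following all hold.

- Both classes are regular.
- $|A\cap B|\le N^{0.1}$.
- Every pair of $A\cap B$ has active origins on both sides, with heights satisfying $i+i'\le Jh$.

**Lemma 10.** *We have $P(\mathcal E)=1-o(1)$.*

*Proof.* Each history has marginal law $Q$, so Lemma 8 gives regularity. By (c) and Lemma 7, $\mathbf E|A\cap B|=O(N^{0.02})$.

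In one history, the expected number of root pairs with origin at height $i$ is $O(N(2\theta)^{h+i})$. By (c), the expected number of common pairs with $i+i'>Jh$ is
$$O\big(h^2N(2\theta)^{(2+J)h}\big)=O(h^2Nm^{-\kappa})=o(1).$$

The expected number of root pairs with an inactive origin of height at most $Jh$ is at most $2mN^{3/4}N^{-0.48}\le N^{0.29}$. The expected number of these that are common is $O(N^{0.29+0.51-1})=o(1)$. □

Restrict $P$ to $\mathcal E$. The law of the two classes then has density
$$\Lambda=\mathbf E_{Q\times Q}\big[\Phi(A,B)\mathbf 1_{\mathcal E}\ \big|\ \text{the two classes}\big]$$
with respect to their law under $Q\times Q$. By Lemma 10, $\mathbf E\Lambda=1-o(1)$.

**Lemma 11.** *Under $Q\times Q$, we have $\mathbf E\Lambda^2\le1+o(1)$.*

*Proof.* Draw two histories independently from each class. Call their root sets $A,\tilde A$ and $B,\tilde B$. Then $\mathbf E\Lambda^2$ is the expectation of
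$$\Phi(A,B)\,\Phi(\tilde A,\tilde B)\,\mathbf 1_{\mathcal E}\mathbf 1_{\tilde{\mathcal E}}.$$
By invariance, we may relabel both histories on the second side by a single uniform permutation $\pi$. We may also assume that both classes are regular. We first average over $\pi$, and then over the histories.

*Averaging over $\pi$.* Let $X$ be the multigraph with red edges $A$ and blue edges $\tilde A$. Define $Y$ likewise from $B$ and $\tilde B$. Let $x$ and $y$ be their numbers of covered vertices. Put $a=|A|=|\tilde A|$ and $b=|B|=|\tilde B|$. All four numbers are $O(N^{0.51})$.

Form a graph $\Gamma$ on the $xy$ ordered pairs consisting of a vertex of $X$ and a vertex of $Y$. Join $(u,v)$ to $(u',v')$ in a color when both $uu'$ and $vv'$ have that color. The components of $\Gamma$ are paths and alternating cycles. Here an isolated vertex counts as a path, and a doubled edge counts as a cycle. Since $\Gamma$ has $4ab$ edges, it has exactly $xy-4ab$ path components.

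Let $\gamma$ be the set of vertices $(u,v)$ of $\Gamma$ with $\pi(v)=u$. Both factors $\Phi$ are nonzero only if $\gamma$ is a union of components. Suppose that $\gamma$ has $r$ path components, $k$ red edges and $\tilde k$ blue edges. Then
$$|\gamma|=r+k+\tilde k,\qquad k=|A\cap\pi B|,\qquad \tilde k=|\tilde A\cap\pi\tilde B|.$$
Writing $(\nu)_s$ for the falling factorial, the contribution of $\gamma$ is at most
$$\frac{(\nu)_{x+y-|\gamma|}}{(\nu)_x(\nu)_y}\cdot\frac{z_{a+b-k}}{z_az_b}\cdot\frac{z_{a+b-\tilde k}}{z_az_b}.\tag{3.3}$$

Uniformly for $s=O(N^{0.51})$,
$$\ln(\nu)_s=s\ln\nu-\frac{s^2}{2\nu}+o(1),\qquad \ln z_s=-s\ln\nu+\frac{s^2}\nu+o(1).$$
Put $\zeta=(x+y)/\nu=O(N^{-0.49})$. The two indicators force $k,\tilde k\le N^{0.1}$, so $(k+\tilde k)\zeta=o(1)$. Thus (3.3) is at most
$$(1+o(1))\,(e^\zeta/\nu)^r\,e^{-(xy-4ab)/\nu}.$$

Summing $(e^\zeta/\nu)^r$ over all sets of path components gives at most $\exp(e^\zeta(xy-4ab)/\nu)$. Since $\zeta xy/\nu=o(1)$, this cancels the last factor up to $1+o(1)$. Only the choice of cycle components remains.

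A cycle component in $\gamma$ is a color-preserving isomorphism from a cycle of $Y$ to a cycle of $X$. Call such an isomorphism *admissible* if it meets two conditions:

- All the edges involved have active origins.
- If the cycle has length two, the origins of its two red edges have heights satisfying $i+i'\le Jh$.

The indicators force every cycle component in $\gamma$ to be admissible. The average over $\pi$ is therefore at most $1+o(1)$ times the number of vertex-disjoint sets of admissible isomorphisms. The empty set is included in this count.

*Averaging over the histories.* Given the classes, the four histories are independent. Specify a possible admissible isomorphism by its two labeled cycles, the map between them, and an origin for each edge. Give it the weight $\prod w_v$, taken over the origins of all its edges.

By Lemma 9, a vertex-disjoint set of these occurs with probability at most the product of their weights. The expected number of sets is thus at most $e^\Sigma$, where $\Sigma$ is the total weight.

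Let $x'_i$ denote the quantity $x_i$ for the second class. By Lemma 8, cycles of length two contribute at most
$$2\sum_{i+i'\le Jh}x_ix'_{i'}=O\big(h^6N^2m^{2-4\lambda+J}\big)=O\big(h^6(Nm^{-\kappa})^2\big)=o(1).$$
By (3.2), the closed alternating walks of length $2\ell$ that start in red have total weight at most $\nu\Delta^{2\ell}$ on either side. Longer cycles therefore contribute at most
$$\sum_{\ell\ge2}(\nu\Delta^{2\ell})^2=o(1).$$
Hence $\Sigma=o(1)$, uniformly over regular classes. □

*Proof of Proposition 1.* Lemmas 10 and 11 give $\mathbf E(\Lambda-1)^2=o(1)$. The joint law of the two classes under $P$ is therefore within $o(1)$ of a product law. The classes determine the samples at height $0$, and Lemma 6 transfers the conclusion to the leaves. ∎

## 3.5 Two Indistinguishable Trees

*Proof of Theorem 2.* Let $h$ be the least integer with $N\le2^{h(\kappa-\epsilon/2)}$. For large $N$, Proposition 1 applies with $\epsilon/2$ at both $h$ and $h+1$.

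Take four complete binary trees of height $h+1$. Attach them to the leaves of a quartet, arranged either as $(12|34)$ or as $(13|24)$. Give every edge length $g$.

In either arrangement, apply Proposition 1 across the middle edge, and then within each half. The leaf genomes are within $o(1)$ of the product of the laws of the four subtrees. This product is the same for both arrangements.

The two trees have $8\cdot2^h\le n$ leaves when $N$ is large. To reach exactly $n$, repeatedly attach two children to a leaf, in the same way in both trees. The topologies remain different. The new data can be generated from the old, so the total variation distance does not increase. ∎

Two cases remain open. One is the lower bound for DCJ with $\ln2\le g<20$. The other is the lower bound for inversions alone. There the rejoining depends on the relative orientation of the two cuts, so Lemma 5 and the symmetry used in Lemma 6 are not available.

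## 3.6 Related Work

The closest earlier result is that of Adkins [Adk10], who adapted the framework of Mihaescu, Hill and Rao [MHR08] to gene orders. From it we take the view of a genome as a set of adjacencies, the use of negative association, and the four-point method on learned sets. We know of no earlier determination of the polynomial exponent for a rearrangement model. Berestycki and Durrett [BD06] studied the estimation of distance between two genomes.

For independent sites, polynomial sequence lengths go back to Erdős, Steel, Székely and Warnow [ESSW99]. Mossel [Mos04] and Daskalakis, Mossel and Roch [DMR06] established the transition from logarithmic to polynomial length. Roch [Roc11] showed that averaging distances reaches the Kesten–Stigum threshold, where twice the square of the survival probability equals one. The rough exponent $2\lambda-1$ of Chapter 1 is the analogue of that calculation.

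Mossel and Steel [MS04] analyzed the random cluster model, in which chance coincidences never occur. Their survey [MS05] discusses its relevance to gene orders. Mossel, Roch and Sly [MRS11] passed the Kesten–Stigum threshold for large fixed alphabets, also by exploiting states that are seen more than once. In our problem the number of states grows with the number of sites, and the sites are dependent.

The deletion move of the dual chain is a version of Broder's marking rule for random transpositions; see [Dia88]. White [Whi19] obtained a uniformly shuffled block of linear size in linear time. Appendix A gives a short approximate substitute, using the cycle-counting argument of Berestycki [Ber11]. The role of cycles in Lemma 11 resembles their role in the second moment method of Robinson and Wormald [RW94].

# Appendix A. Technical Lemmas

## A.1 Simulating the leaves from a sample

We use one classical fact.

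**Claim.** The product of two independent uniform $q$-cycles in $S_q$ is within total variation distance $O(1/q)$ of the uniform law on the alternating group.

*Proof.* By Plancherel's formula [Dia88, Chapter 3], the $\chi^2$ distance is $\frac12\sum\chi(c)^4/\chi(1)^2$. Here $c$ is a $q$-cycle, and the sum is over irreducible characters other than the trivial and sign characters. Only the hook characters are nonzero at $c$. They take values $\pm1$ there and have degrees $\binom{q-1}i$. The distance is therefore
$$\tfrac12\sum_{i=1}^{q-2}\binom{q-1}i^{-2}=O(q^{-2}).\qquad\square$$

*Proof of Lemma 6.* Consider one leaf edge. Let $G$ be the genome at distance $10$ above the leaf. We first simulate the leaf from a $\lfloor0.999N\rfloor$-sample of $G$.

*Two long cycles.* The leaf genome is obtained by applying a random transposition walk to $G$. The walk takes steps at rate at least $\nu/2$. While all its cycles are shorter than $\nu/5$, a step splits a cycle with probability at most $1/5$. Otherwise the step merges two cycles.

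The number of cycles starts at $\nu$ and stays positive, so the first $2\nu$ steps must include at least $\nu/2$ splits. By Chernoff's bound, a cycle of length at least $\nu/5$ appears by time $5$, except with probability $e^{-\Omega(N)}$.

Stop the walk when this first happens, and call the permutation $\pi_1$. Restart it and obtain $\pi_2$ in the same way. Let $\pi_3$ be the rest of the walk up to time $10$. Given the stopping times, these three permutations are independent, and each has a conjugation-invariant law.

For $\ell=1,2$, let $E_\ell$ be the support of a longest cycle of $\pi_\ell$, with ties broken at random. Given $E_\ell$ and the restriction of $\pi_\ell$ to its complement, that cycle is uniform on $E_\ell$. Put $I=E_1\cap E_2$. Then $|I|\ge\nu/30$, except with probability $e^{-\Omega(N)}$.

*A shuffled block.* Let $c_\ell$ be the first return map of $\pi_\ell$ to $I$, extended by the identity. Write $\pi_1=c_1b_1$ and $\pi_2=b_2c_2$. The permutation $b_\ell$ records the segments into which $I$ cuts the long cycle, together with all the other cycles. The permutation $c_\ell$ records the cyclic order of the segments.

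Every cyclic order is equally likely. So, given $I,b_1,b_2,\pi_3$, the permutations $c_1,c_2$ are independent uniform cycles on $I$. By the Claim, we may replace $c_2c_1$ by a uniform even permutation of $I$, at a cost of $O(1/N)$.

The leaf genome now has the form $\psi uG$, where $\psi=\pi_3b_2b_1$ and $u$ is a uniform even permutation of $I_0=b_1^{-1}I$. The pair $(\psi,I_0)$ is independent of $G$, and its law is invariant under relabeling.

Let $A$ consist of the adjacencies of $G$ that are not contained in $I_0$. Two genomes with the same $A$ differ by a permutation of $I_0$. If they are distinct, we can make this permutation even by also transposing the two ends of an adjacency inside $I_0$. Hence, given $(\psi,I_0)$, the law of $uG$ depends on $G$ only through $A$.

The conditional law of $(\psi,I_0)$ given $G$ and $A$ also depends only on $A$. Indeed, the condition is that $I_0$ contain every extremity not covered by $A$, and contain no pair of $A$. So the leaf can be simulated from $A$.

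By invariance, $A$ is a sample of $G$ whose size has a law that does not depend on $G$. Given $|I_0|\ge\nu/30$, the number of adjacencies inside $I_0$ has mean at least $(1-o(1))N/900$ and variance $O(N)$. Thus $|A|\le0.999N$, except with probability $O(1/N)$. A smaller sample can always be drawn from a larger one, which completes the first step.

*Shrinking the sample.* Start the dual chain from a uniform partial matching of size $\lfloor0.999N\rfloor$, and run it for the remaining time $t=g-10\ge10$. By Lemma 5, the required sample of $G$ equals $A$ with probability
$$\mathbf E\big[\mathbf 1[A_0=A]\,H_{A_t}(G_v)\big].$$
Under this weighting, $A_t$ is a sample of $G_v$ whose size has its unweighted law. The conditional law of $A_0$ given $A_t$ does not involve $G_v$. So the sample of $G$ can be simulated from a sample of $G_v$ of that random size.

The size decreases from $k$ at rate at least $2k(1-k/N)$. The time it takes to fall to $N/201$ has variance $O(1/N)$ and mean at most
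$$\frac12\sum_{N/201<k\le0.999N}\Big(\frac1k+\frac1{N-k}\Big)<7 .$$
By Chebyshev's inequality, the final size is at most $N/201$, except with probability $O(1/N)$.

The two leaves under $v$ therefore require two independent samples of $G_v$ with total size at most $k_0$. We generate both from one $k_0$-sample. First draw their sizes and the size of their intersection. Then assign distinct members of the $k_0$-sample at random to the intersection and to the two differences. □
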